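# How Many Answers Must an Explanation Cite? Questionnaire Length versus Explanation Length in Share-of-choice Product Line Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust share-of-choice model of Liu, Zhang, Gong and Liu (2023), dual variables explain each predicted purchase as a weighted combination of the customer's conjoint answers. Such an explanation is readable only if it cites few answers. We ask how many questions are needed so that every product a respondent accepts has an explanation citing at most $s$ answers. Suppose there are $A$ attributes with $\ell$ levels each, and let $L=A\ell$. With metric questions, $L$ questions give $s=A$. With choice-based questions, we prove that the number required is $L^{\Theta(1)}(2\ell/s)^{\Theta(A)}$ whenever $\ell\ge A$ and $s\le\ell$. For larger $s$ we determine the exponent up to a logarithmic factor. In particular, once $A$ exceeds a suitable multiple of $\log L$, a choice-based questionnaire of polynomial length must allow explanations citing $\Omega(L/\log L)$ answers, nearly the trivial bound $L$. The lower bound covers adaptive, randomized questionnaires with arbitrary profiles and prices.

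## 1. Introduction

Product line design asks which few products a firm should offer to customers with different tastes. The share-of-choice (SOC) objective is the fraction of customers who like some offered product at least as much as their outside option. Utilities are sums of partworths, and the firm learns about them through conjoint analysis (CA).

Liu et al. (2023) feed the CA answers directly into the optimization. Their model counts a customer only if every partworth vector consistent with her answers leads to a purchase. Its dual variables then combine her answers into a proof that she buys. This is the sense in which the model is explainable.

A manager can follow a proof such as "she accepted product $(1,1,1)$ and preferred $(2,2,1)$ to $(1,2,1)$, so she accepts $(2,1,1)$." A combination of hundreds of answers is equally valid but much less useful. Can the questionnaire be designed so that the proofs are short? Two facts suggest that it can.

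- With metric questions, it is enough to measure each level once. Every purchase then has a proof with one answer per attribute.
- With choice questions, $O(AL\log^2L)$ adaptive comparisons determine all the products that a respondent accepts (Kane, Lovett and Moran 2019).

We show that choice questions nevertheless force a steep trade-off. Our contributions are as follows.

- **A questionnaire with short explanations.** For every $s$ we give an adaptive choice-based design whose explanations have integer weights summing to at most $s$.
- **A lower bound for all questionnaires.** It matches the design up to a constant factor in the exponent when $s\le\ell$ and $A\le\ell$. The hard respondent is built from a Reed–Solomon code. Without prices, the bound holds even for a designer who already knows her partworths.
- **A consequence for the SOC model.** If the questionnaire is too short, restricting the model to short explanations can lose almost half of the market.

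Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the trade-off and gives the questionnaires. Section 5 develops the lower bound, and Section 6 concludes. All proofs are in the E-companion.

## 2. Literature Review

Two lines of research bear on the question.

### 2.1 Conjoint Design and Explanations of Preferences

Adaptive CA selects questions to shrink the set of plausible partworths (Toubia et al. 2003, 2004; Sauré and Vielma 2019) or to improve a design decision (Ren and Scott 2017; Liu et al. 2023). These criteria do not control the number of answers behind a conclusion.

The closest work on explanations is Belahcene et al. (2017). They characterize the preferences implied by given comparisons through Farkas' lemma and explain them by chains of swaps. They show that the chains can be arbitrarily long in general but are bounded on binary scales. In their setting the comparisons are given, and the steps of a chain are inferred statements of a restricted form. We let the designer choose the comparisons, allow any linear combination, and count the answers cited. Peters et al. (2020) prove tight bounds on explanation length for voting outcomes, where the steps are applications of axioms. We know of no earlier trade-off between questionnaire length and explanation length.

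### 2.2 Inference from Comparisons

Finding the products that a respondent accepts amounts to finding the signs of all sums in an instance of $A$-SUM. Kane, Lovett and Moran (2019) do so with few comparisons, using the inference dimension of Kane et al. (2017). Cohen-Addad et al. (2025) study the related problem of optimizing with comparisons. Our questionnaire adapts the sample-and-sort scheme and the pigeonhole argument of Kane, Lovett and Moran, whose inferences have no length restriction.

The lower bounds of Erickson (1999) and Ailon and Chazelle (2005) limit the number of variables in a query. They do not give strong bounds for comparisons of two full products, where near-linear decision trees exist. Our lower bound allows these comparisons and limits the length of an inference instead. It shows that the long inferences in the near-linear trees are unavoidable.

Two ideas in its proof come from coding theory. One is a divisibility argument for polynomials, in the spirit of Polishchuk and Spielman (1994). The other is the use of expansion to obtain linear independence (Sipser and Spielman 1996).

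## 3. Preliminary

### 3.1 The Robust Model

There are $A\ge1$ attributes with $\ell\ge2$ levels each, and $L=A\ell$. A product is a vector $x\in\{0,1\}^L$ that selects one level of each attribute. The set of products is $\mathcal X$, and the outside option is the zero vector. A respondent with partworths $u\in\mathbb R^L$ *accepts* $x$ if $u^Tx\ge0$. Logarithms are in base 2.

The set of *question vectors* is
$$\mathcal Q=\{x-x':x,x'\in\mathcal X\cup\{0\}\}.$$
A *metric question* $q\in\mathcal Q$ records the equation $q^Tu=r$. A *choice question* consists of $q\in\mathcal Q$ and a price gap $r\in\mathbb R$. It records $q^Tu\ge r$ if this is true, and $(-q)^Tu\ge-r$ otherwise. As in Liu et al. (2023), answers contain no errors, and a choice among several profiles counts as several pairwise answers.

Write the recorded answers as $(q_i,r_i)$. The model PCO-RT of Liu et al. counts the respondent as a buyer of the line $x_1,\dots,x_M$ when there are convex weights $\alpha$ and multipliers $\beta$ with
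$$\sum_i\beta_iq_i=\sum_m\alpha_mx_m,\qquad\sum_i\beta_ir_i\ge0.$$
Here $\beta_i\ge0$ for choice answers, while $\beta_i$ is unrestricted for metric answers.

### 3.2 Explanations and Questionnaires

**Definition 1.** An *explanation* of a product $x$ is a multiplier vector $\beta$ with $\sum_i\beta_iq_i=x$ and $\sum_i\beta_ir_i\ge0$. Its *length* is the number of nonzero $\beta_i$.

Only accepted products can have explanations. The products span a space of dimension $L-A+1$. Passing to a basic solution therefore reduces any explanation to length at most $L-A+1$, so we consider $1\le s\le L$.

A *questionnaire with $K$ questions* is a decision tree of depth at most $K$, possibly drawn at random.

**Definition 2.** A questionnaire is *$s$-explaining* if, for every $u$, with probability at least $1/2$ all accepted products have explanations of length at most $s$. The least number of questions in such a questionnaire is denoted by $K_{\rm met}(s)$ for metric questions and by $K_{\rm ch}(s)$ for choice questions.

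**Remark 1 (Why every product).** Suppose the event in Definition 2 holds for every respondent. Then PCO-RT, restricted to $s$ nonzero multipliers per respondent, computes the true sample share of every line. The requirement describes a survey that ends before the line is known, or that must support later what-if analysis. A firm that can return to its respondents after fixing the line can simply ask about its $M$ products.

## 4. The Length of Explanations

Our main result is the following. All implied constants are absolute.

**Theorem 1.** *Let $1\le s\le L$.*

*(a) For metric questions,*
$$\log K_{\rm met}(s)=\Theta\Big(\log L+\frac As\log\ell\Big).$$

*(b) If $\ell\ge A$ and $s\le\ell$, then*
$$\log K_{\rm ch}(s)=\Theta\Big(\log L+A\log\frac{2\ell}{s}\Big).$$

*(c) If $s\ge\max\{\ell,\sqrt L\}$, then*
$$\Omega\Big(\log L+\frac Ls\Big)\le\log K_{\rm ch}(s)\le O\Big(\log L+\frac Ls\log\frac{2s}{\ell}\Big).$$

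When $\ell\ge A$, parts (b) and (c) cover every $s$. Asking about every product takes $\ell^A$ questions. Under metric CA, allowing $s$ citations divides this exponent by $s$. Under choice-based CA, even $\sqrt\ell$ citations reduce it by only a constant factor.

**Corollary 1.** *For every $b\ge1$ there is a constant $C_b$ with the following property. If $A\ge C_b\log L$ and $K_{\rm ch}(s)\le L^b$, then $s\ge L/(C_b\log L)$.*

For $A$ near this threshold, polynomial-length metric surveys give explanations of length $O(\log L)$. Choice-based surveys with at most $L^b$ questions need exponentially longer ones.

### 4.1 Metric CA

The metric case is elementary and serves as the benchmark.

**Proposition 1.** *Both $K_{\rm met}(s)$ and $K_{\rm ch}(s)$ are at least $\max\{L-A+1,\ \ell^{A/s}/2\}$. Moreover, $K_{\rm met}(s)\le s\,\ell^{\lceil A/s\rceil}$.*

### 4.2 Choice-based CA

Set
$$t=\lceil s/2\rceil,\qquad B=\Big\lfloor\binom{t+\ell-1}{t}^{A/t}\Big\rfloor+1.$$
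The questionnaire uses no prices. Number the products, and in each comparison list the higher-numbered product first. The answers then follow a strict total order $\prec$ that refines the utility order.

A set $S$ of products *settles* $x$ if
$$x=z_0+\sum_{i=1}^{j}(z_i-z_i'),\qquad 0\le j\le t-1,\tag{1}$$
where all the $z_i,z_i'$ lie in $S$ and one of the following holds:

- $z_0$ is accepted and $z_i\succ z_i'$ for all $i\ge1$, in which case $x$ is accepted;
- $z_0$ is rejected and $z_i\prec z_i'$ for all $i\ge1$, in which case $x$ is rejected.

Start with the pool $H=\mathcal X$, and repeat the following steps $\lceil A\log\ell\rceil+1$ times.

1. Draw a uniformly random set $S\subseteq H$ of size $\min\{4tB,|H|\}$.
2. Compare each member of $S$ with the outside option, and sort $S$.
3. Compare the median of $S$ with every other member, and recurse on the two halves.
4. Remove from $H$ every product that $S$ settles.

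Step 3 is the standard two-hop shortcutting of a path (Alon and Schieber 1987). It makes each difference $z-z'$ with $z\succ z'$ in $S$ a sum of at most two recorded question vectors.

**Proposition 2.** *This questionnaire is $s$-explaining and has $O\big(sB\log(2sB)\,A\log\ell\big)$ questions. The explanations can be chosen to have nonnegative integer weights summing to at most $s$.*

## 5. A Lower Bound for Choice-based CA

### 5.1 Obstructions

If a product has utility exactly zero, every answer in its explanation must be an exact tie. We therefore look for a respondent with many zero-utility products whose ties cannot be reused.

**Definition 3.** An *$s$-obstruction* consists of a subspace $V\subseteq\mathbb R^L$, a set $T\subseteq\mathcal X\cap V$, and a set $T_q\subseteq T$ with $|T_q|\le2$ for each $q\in\mathcal Q\cap V$. We require that whenever $x\in T$ lies in the span of $q_1,\dots,q_s\in\mathcal Q\cap V$, it belongs to some $T_{q_i}$. The *size* of the obstruction is $|T|$.

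**Proposition 3.** *Fix an $s$-obstruction and a choice-based questionnaire with $K$ questions. There is a respondent who accepts all of $T$ and for whom, almost surely, at most $2K$ products of $T$ have explanations of length at most $s$. Hence $K_{\rm ch}(s)\ge|T|/2$.*

**Remark 2 (Knowledge and ties).** Without prices, a single respondent satisfies Proposition 3 for all questionnaires, including those tailored to her partworths. Exact indifference is also inessential. For each deterministic questionnaire, the conclusion holds on an open set of respondents who strictly prefer all of $T$ to the outside option, although their margins may be tiny.

### 5.2 Construction

The difficulty is that the designer may compare any two profiles, including profiles outside $T$. We must control every question vector in $V$.

Our levels are random elements of a finite field, and $T$ consists of the Reed–Solomon codewords that can be spelled with them. The subspace $V$ imposes parity checks on the first four powers of the symbols. These checks force both profiles in a tie to behave almost like codewords. The random choice of levels then rules out short linear relations among such profiles.

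**Proposition 4.** *There is an absolute constant $C_0$ with the following property. If $k\ge1$ and $\ell\ge\max\{6k,C_0s\}$, then the space with $30k$ attributes of $\ell$ levels has an $s$-obstruction of size at least $2(\ell/3s)^{k/720}$.*

To reach $s>\ell$, we simulate one attribute with many levels by several attributes with fewer levels.

**Proposition 5.** *Each of the following operations preserves the existence of an $s$-obstruction of a given size:*

*(i) adding attributes;*

*(ii) for $\ell\ge36$ and an integer $\sigma\ge1$, replacing every attribute of $\sigma(\ell-1)$ levels by $6\sigma$ attributes of $\ell$ levels.*

### 5.3 Consequence for the Share of Choice

The unexplained products can include the one that the firm should launch.

**Corollary 2.** *Fix an $s$-obstruction with $T\neq\emptyset$. Suppose all respondents receive the same choice-based questionnaire with $K$ questions, adapted only to their own answers. Then there is a population with two equal segments such that:*

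*(i) some product has share $1$;*

*(ii) for every product, the expected fraction of respondents with an explanation of length at most $s$ is at most $1/2+K/|T|$.*

## 6. Conclusions

Metric and choice-based surveys can both determine what a respondent will buy with polynomially many questions. They differ sharply in how briefly they can justify it. In the worst case, a choice-based survey completed in advance must accept either many questions or explanations almost as long as the list of levels. This gives a further reason to choose questions with the product line in view, as Liu et al. (2023) propose.

Three matters remain open. First, Theorem 1(c) leaves a factor $\log(2s/\ell)$ in the exponent, and we have no matching bounds for small $s$ when $\ell<A$. Second, our constants are very large and unoptimized, so the lower bound describes growth rates and gives no numerical guidance for small studies. Third, we count only questions. Finding a computationally efficient design with the same guarantees would be valuable.

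# E-companion: Proofs

## EC.1 Proof of Proposition 1

Take $u=(1,\dots,1)$, which accepts every product, and consider a run in which all products have explanations of length at most $s$. The recorded vectors must span $\mathcal X$, so $K\ge L-A+1$.

There are at most $K^s$ nonempty sets of at most $s$ answers. Each spans a subspace whose vectors are determined by at most $s$ coordinates, so that subspace contains at most $2^s$ products. Hence $(2K)^s\ge\ell^A$.

For the upper bound, split the attributes into at most $s$ groups of size at most $\lceil A/s\rceil$, and fix a product $z$. Let $x^{(i)}$ agree with $x$ on group $i$ and with $z$ elsewhere. Ask all metric questions of the forms $x^{(1)}$ and $x^{(i)}-z$ for $i\ge2$. The identity $x=x^{(1)}+\sum_{i\ge2}(x^{(i)}-z)$ explains every accepted $x$. ∎

## EC.2 Proof of Proposition 2

**Lemma EC.1.** *Among any $2tB$ distinct products, one is settled by the others.*

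*Proof.* Suppose that $tB$ of them are accepted. The case of $tB$ rejected products is the same with the order reversed. Sort these products increasingly and cut them into $t$ consecutive blocks of size $B$.

There are $B^t$ ways to select one product from each block. The sum of a selection is determined by one multiset of $t$ levels per attribute, so it takes at most $\binom{t+\ell-1}{t}^A<B^t$ values. Two different selections therefore have the same sum.

Discard the blocks in which they coincide. Call the remaining products $v_0,\dots,v_j$ and $w_0,\dots,w_j$, in block order. Then
$$v_j=w_0+\sum_{i=1}^j(w_i-v_{i-1}).$$
Here $w_i\succ v_{i-1}$, and $v_j$ does not occur on the right. ∎

Enlarging a set preserves what it settles. Thus, in any set of $4tB+1$ products, fewer than $2tB$ members fail to be settled by the others. Otherwise Lemma EC.1 would apply to those members.

If $|H|>4tB$, add a uniformly random member of $H\setminus S$ to $S$. By symmetry, it is unsettled by $S$ with probability at most $1/2$. Members of $S$ are settled trivially. Each round therefore at least halves the expected size of the pool. The final expected size is at most $1/2$, so the pool is empty with probability at least $1/2$.

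An accepted product that was removed has a representation (1). By Steps 2 and 3, it is a sum of at most $1+2(t-1)\le s$ recorded vectors, all with $r_i=0$. Each round uses $O(tB\log(2tB))$ questions. ∎

## EC.3 Proofs of Proposition 3, Remark 2 and Corollary 2

*Proposition 3.* Draw $u$ from the standard Gaussian distribution on $V^\perp$, independently of the tree. Then $u^Tx=0$ for all $x\in T$. If $q\notin V$, then $q^Tu$ has a continuous distribution. The tree has finitely many nodes, so almost surely none of its questions $(q,r)$ with $q\notin V$ satisfies $q^Tu=r$. By Fubini's theorem, we can fix $u\in V^\perp$ for which this holds for almost every tree.

If $\beta$ explains $x\in T$, then
$$0=u^Tx=\sum_i\beta_i(q_i^Tu-r_i)+\sum_i\beta_ir_i.\tag{EC.1}$$
Every term of the first sum is nonnegative, and the second sum is nonnegative. Hence every cited answer is tight, and its vector lies in $V$. If at most $s$ answers are cited, then $x\in T_q$ for some recorded $q\in V$. These sets contain at most $2K$ products in total.

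*Remark 2.* Without prices there are only finitely many possible questions, so one $u$ serves for all trees.

For the second claim, fix a tree and $u$ as above. There is $\gamma>0$ such that, for all $u'$ near $u$, every answer with $q\notin V$ has slack at least $\gamma$. Any explanation can be replaced by a basic solution supported on a subset of its answers. The positive weights of basic solutions lie in a finite set, so they are at least some $\beta_0>0$.

The decomposition in (EC.1), applied to $u'$, shows that a basic explanation citing some $q\notin V$ forces $u'^Tx\ge\beta_0\gamma$. This is impossible for $x\in T$ when $u'$ is close enough to $u$. Now take a small neighborhood of $u+\eta(1,\dots,1)$ for small $\eta>0$.

*Corollary 2.* The first segment has the partworths from Proposition 3. By averaging, some $x^*\in T$ has an explanation of length at most $s$ for this segment with probability at most $2K/|T|$. The second segment has partworth $0$ on the levels of $x^*$ and $-1$ elsewhere, so it accepts only $x^*$. Both claims follow. ∎

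## EC.4 Proof of Proposition 4

### Parameters and notation

Take $C_0=3\cdot2^{6480}$, and set
$$n=6k,\qquad d=k-1,\qquad\theta=(\ell/3s)^{k/180}\ge2^{36k}.$$
Let $p_0=(\ell^{6k}/\theta)^{1/(5k)}$, and choose a prime $p\in[p_0,2p_0]$ by Bertrand's postulate. Since $\theta<\ell^k$, we have $p>\ell\ge n$. Define $\rho$, $\tau$ and the real number $\delta$ by
$$\rho=\ell/p,\qquad\tau=p^k\rho^n=\ell^{6k}/p^{5k},\qquad p^\delta=\tau^6.$$
Then $2^{-5k}\theta\le\tau\le\theta$, and consequently
$$8^n\le\sqrt\theta\le\tau\le\theta,\qquad\rho\ge p^{-1/6},\qquad0<\delta\le k/30.\tag{EC.2}$$

For $a\in[n]$, choose independent uniformly random sets $S_a\subset\mathbb F_p$ of size $\ell$. The pairs $(a,y)$ with $y\in S_a$ are the levels of the $a$-th *data attribute*. Any $j$ specified distinct pairs are all levels with probability at most $\rho^j$.

A *form* is a homogeneous polynomial in two variables over $\mathbb F_p$. We write $f(a)$ for $f(a,1)$. Forms of degree $m$ make up a space of dimension $m+1$, on which evaluations at up to $m+1$ distinct points are linearly independent. Let $\mathrm{RS}_m\subseteq\mathbb F_p^n$ be the set of their value vectors on $[n]$.

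A *fraction of order $i$* is a quotient $w=g/h$ of coprime forms with $\deg h=i$ and $\deg g=d+i$. The zero fraction is $0/1$. Up to scalars there are at most $2p^i$ denominators of degree $i$, and we fix one representative of each. The *footprint* of $w$ is
$$\chi(w)=\{(a,w(a)):a\in[n],\ h(a)\ne0,\ w(a)\in S_a\}.$$
We identify a footprint with its real indicator vector. Define
$$\mathcal W=\{w:\ w\text{ has order at most }\delta,\ |\chi(w)|\ge n-\delta\}.$$
Let $T_0\subseteq\mathcal W$ be the set of forms $f$ of degree $d$ with $f(a)\in S_a$ for all $a$.

### There are many codewords

**Lemma EC.2.** *With probability at least $1/12$, $|T_0|\ge\tau/2$.*

*Proof.* We have $\mathbb E|T_0|=\tau$. Distinct forms of degree $d$ agree at $j<k$ positions. At most $p^{2k-j}$ ordered pairs agree exactly on a given set of $j$ positions. Since $p\rho=\ell\ge n$,
$$\mathbb E|T_0|^2\le\tau+\sum_{j<k}\binom njp^{2k-j}\rho^{2n-j}\le\tau+\tau^2(1+1/\ell)^n\le3\tau^2.$$
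The Paley–Zygmund inequality gives $\Pr(|T_0|\ge\tau/2)\ge\tau^2/(4\,\mathbb E|T_0|^2)\ge1/12$. ∎

### Ties come from fractions of small order

Powers of vectors are taken coordinatewise.

**Lemma EC.3.** *Let $y\ne z$ in $\mathbb F_p^n$ satisfy $y^j-z^j\in\mathrm{RS}_{jd}$ for $j=1,2,3,4$. Then there are a nonzero form $c$ of degree $d$ and a fraction $w=g/h$ such that $h^3\mid c$, $y_a-z_a=c(a)$ for all $a$, and $z_a=w(a)$ whenever $c(a)\ne0$.*

*Proof.* The case $j=1$ supplies $c$. We claim that for $0\le j\le3$ there is a form $G_j$ of degree $(j+1)d$ with $G_j(a)=c(a)z_a^j$ for all $a$. Take $G_0=c$. For $j\ge1$, the binomial theorem gives
$$y_a^{j+1}-z_a^{j+1}=(j+1)c(a)z_a^j+\sum_{i<j}\binom{j+1}{i}c(a)^{j-i}G_i(a).$$
The left side and every term of the sum lie in $\mathrm{RS}_{(j+1)d}$. Since $p>4$, the claim follows by induction.

The form $G_1^3-c^2G_3$ has degree $6d<n$ and vanishes on $[n]$, so it is zero. Write $w=G_1/c=g/h$ in lowest terms. Then $cg^3=G_3h^3$, so $h^3\mid c$. If $c(a)\ne0$, then $h(a)\ne0$ and $w(a)=z_a$. ∎

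Call a pair $(w,c)$ *realized* if $w=g/h$ is a fraction, $c$ is a nonzero form of degree $d$ divisible by $h^3$, and both $w(a)$ and $w(a)+c(a)$ lie in $S_a$ whenever $c(a)\ne0$. Note that $w+c$ is a fraction of the same order as $w$.

**Lemma EC.4.** *With probability at least $0.99$, every realized pair has $w\in\mathcal W$ and $w+c\in\mathcal W$.*

*Proof.* Fix the order $i\le d/3$ of $w$ and the zero set $E\subseteq[n]$ of $c$. Put $m=\max\{i,|E|\}$. If $m\le\delta$, the conclusion holds, so it suffices to exclude $m>\delta$.

There are at most $2p^i$ choices of $h$ and $p^{k+i}$ choices of $g$. Given $h$, the nonzero form $c/h^3$ has degree $d-3i$ and vanishes at the points of $E$ where $h$ does not. There are at least $m-i$ such points. This leaves at most $p^{k-3i-(m-i)}$ choices of $c$, and so at most $2p^{2k-m}$ pairs.

Each pair is realized with probability at most $\rho^{2(n-|E|)}$. By (EC.2), the expected number of realized pairs with these $i$ and $E$ is at most
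$$2\tau^2p^{-m}\rho^{-2m}\le2\tau^2p^{-2m/3}\le2\tau^{-2}.$$
Summing over the at most $k2^n$ choices of $(i,E)$ gives less than $0.01$. ∎

### There are no short linear relations

**Lemma EC.5.** *With probability at least $0.99$, the footprints of any $3s$ or fewer distinct members of $\mathcal W$ are linearly independent over $\mathbb R$.*

*Proof.* Define the *overlap* of $F\subseteq\mathcal W$ by
$$\omega(F)=\sum_{w\in F}|\chi(w)|-\Big|\bigcup_{w\in F}\chi(w)\Big|.$$
For an ordering $w_1,\dots,w_m$ of $F$, let $j_\nu$ be the number of levels of $\chi(w_\nu)$ that occur in earlier footprints. Then $\sum_\nu j_\nu=\omega(F)$. Call the ordering *good* if every $j_\nu\le k+2\delta$.

*Step 1.* We show that, with probability at least $0.99$,
$$\omega(F)<k|F|/6\quad\text{for all }F\subseteq\mathcal W\text{ with }1\le|F|\le3s\text{ that have a good ordering.}\tag{EC.3}$$

Consider a violating sequence of length $m$. For each $w_\nu$, mark each position $a$ as *absent* from its footprint, *old* (its level occurs in an earlier footprint), or *new*. Fix one of the at most $3^{nm}$ markings. This fixes every $j_\nu$.

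Given the earlier fractions, we count the choices for $w_\nu$ of order $i\le\delta$.

- There are at most $m^{j_\nu}$ ways to specify its values at the old positions.
- There are at most $2p^i$ denominators.
- The numerator then has $j_\nu$ prescribed values. Because the ordering is good, it has at most $p^{k+i-\min\{j_\nu,k\}}\le p^{k+i+2\delta-j_\nu}$ choices.

Summing over $i$ gives at most $4m^{j_\nu}p^{k+4\delta-j_\nu}$ choices.

The fraction $w_\nu$ has at least $n-\delta-j_\nu$ new positions. The position–value pairs at new positions are distinct across the whole sequence, and all of them must be levels. The expected number of violating sequences with this marking is therefore at most
$$\prod_{\nu=1}^m4m^{j_\nu}p^{k+4\delta-j_\nu}\rho^{n-\delta-j_\nu}\le\prod_{\nu=1}^m4\tau^{26}(m/\ell)^{j_\nu}.$$
Here we used $p^k\rho^n=\tau$, $p^{4\delta}=\tau^{24}$ and $\rho^{-\delta}\le\tau$.

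A violating sequence has $\sum_\nu j_\nu\ge km/6$. Also $(m/\ell)^{k/6}\le\theta^{-30}\le\tau^{-30}$ and $4\cdot3^n\le\tau$. Summing over markings gives at most $\tau^{-3m}$. The sum over $m\ge1$ is less than $0.01$.

*Step 2.* Assume (EC.3). We show by induction on $m\le3s$ that every $F\subseteq\mathcal W$ of size $m$ has a good ordering.

The case $m=1$ is trivial. For $m=2$, distinct fractions $g/h$ and $g'/h'$ agree only at zeros of the nonzero form $gh'-g'h$, whose degree is at most $d+2\delta$.

Let $m\ge3$. For a level $v$, let $\mu_v$ be the number of members of $F$ whose footprint contains $v$, and put $\Sigma=\sum_{v:\mu_v\ge2}\mu_v$. Deleting a uniformly random member of $F$ lowers $\mu_v$ by $\mu_v/m$ on average. Hence
$$\frac1m\sum_{w\in F}\omega(F\setminus\{w\})\ge\sum_{v:\mu_v\ge2}\Big(\mu_v-1-\frac{\mu_v}m\Big)\ge\frac\Sigma6.$$
By the induction hypothesis and (EC.3), the left side is less than $k(m-1)/6$. Thus $\Sigma<km$.

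Now $\Sigma$ is the sum, over $w\in F$, of the number of levels that $w$ shares with the rest of $F$. So some $w$ shares fewer than $k$ levels. Appending it to a good ordering of $F\setminus\{w\}$ completes the induction.

*Step 3.* The last member of a good ordering has at least $n-k-3\delta>0$ levels that occur in no other footprint of $F$. So $F$ cannot be the support of a nontrivial linear relation. ∎

### The obstruction

Since $1/12>0.02$, we can fix the sets $S_a$ so that the conclusions of Lemmas EC.2, EC.4 and EC.5 all hold.

For each $j\in\{1,2,3,4\}$, choose a list of $n$ vectors $\lambda$ spanning the dual code $\mathrm{RS}_{jd}^\perp$, with repetitions allowed. For each entry $(j,\lambda)$ of these lists, add a *carry attribute* with levels $0,\dots,\ell-1$. There are now $5n=30k$ attributes.

Let $\langle y\rangle\in\{0,\dots,p-1\}$ be the integer representing $y\in\mathbb F_p$. Define $V$ as the set of real vectors $v$ such that, for every $(j,\lambda)$,
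$$\sum_{a\in[n]}\sum_{y\in S_a}\langle\lambda_ay^j\rangle\,v_{a,y}=p\sum_{b=0}^{\ell-1}b\,v_{(j,\lambda),b}.\tag{EC.4}$$

Give $f\in T_0$ the data levels $\chi(f)$. The left side of (EC.4) is then a multiple of $p$ in $[0,np)$. Since $n\le\ell$, there are carry levels that complete $\chi(f)$ to a product $x_f\in V$. Let $T=\{x_f:f\in T_0\}$. Its size satisfies
$$|T|\ge\sqrt\theta/2\ge2\theta^{1/4}=2(\ell/3s)^{k/720}.$$

Take $q\in\mathcal Q\cap V$, and let $\bar q$ be its restriction to the data attributes. Reducing (EC.4) modulo $p$ leaves two cases in which $\bar q\neq0$.

- **$q=\pm x$ for a product $x$.** The data symbols of $x$ form a word of $\mathrm{RS}_d$. So $\bar q=\pm\chi(f)$ for some $f\in T_0$.
- **$q=x-x'$ for products with data symbols $y\ne z$.** Then $y^j-z^j\in\mathrm{RS}_{jd}$ for $j\le4$. Lemma EC.3 gives a realized pair $(w,c)$, and Lemma EC.4 gives $w,w+c\in\mathcal W$. Where $c(a)\ne0$, the footprints of $w+c$ and $w$ contain $(a,y_a)$ and $(a,z_a)$ respectively. Where $c(a)=0$, the two footprints coincide and $y_a=z_a$. So $\bar q=\chi(w+c)-\chi(w)$.

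In every case, $\bar q$ is a combination of the footprints of at most two members of $\mathcal W$. Fix such members for each $q$, and let $T_q$ consist of the products $x_f$ for which $f\in T_0$ is one of them.

Suppose $x_f$ lies in the span of $q_1,\dots,q_s\in\mathcal Q\cap V$. Then $\chi(f)$ lies in the span of the footprints of the at most $2s$ associated members of $\mathcal W$. Since $2s+1\le3s$, Lemma EC.5 forces $f$ to be one of these members. Hence $x_f\in T_{q_i}$ for some $i$. ∎

## EC.5 Proof of Proposition 5

Use primes for the original space. Suppose the new space has a subspace $U$ and a linear map $\pi:U\to\mathbb R^{L'}$ such that
$$\pi(\mathcal Q\cap U)\subseteq\mathcal Q',\qquad\pi(\mathcal X\cap U)\supseteq\mathcal X'.\tag{EC.5}$$
Then any obstruction $(V',T')$ transfers. Take $V=\pi^{-1}(V')$, and form $T$ by choosing one preimage in $\mathcal X\cap U$ of each member of $T'$. Let $T_q$ consist of the chosen preimages of $T'_{\pi(q)}$. Applying $\pi$ to a linear relation verifies Definition 3.

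For (i), let $U$ be the whole space and let $\pi$ delete the added attributes.

For (ii), label the levels of an original attribute by $w\in[\sigma]\times[\ell-1]$. Replace the attribute by the following.

- There are $\sigma$ *storage attributes*. The $i$-th has the levels $\{i\}\times[\ell-1]$ and one blank level.
- There are $5\sigma$ *check attributes* with levels $[\ell]$. The $b$-th comes with a map $\phi_b:[\sigma]\times[\ell-1]\to[\ell]$, chosen below.

For a vector in the new space, let $\xi=(\xi_w)$ be its nonblank storage coordinates in this group. The map $\pi$ returns $\xi$ for each original attribute. The subspace $U$ requires the $b$-th check block to equal $\sum_w\xi_we_{\phi_b(w)}$ for every $b$, where the $e_i$ are unit vectors.

To encode the level $w$, select it in its storage attribute, leave the other storage attributes blank, and select $\phi_b(w)$ in check $b$. This proves the second inclusion in (EC.5).

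For the first inclusion, suppose first that $x\in\mathcal X\cap U$. Its check blocks sum to one, so every $\xi$ is a unit vector, and $\pi(\pm x)\in\mathcal Q'$.

Now suppose that a difference of two products lies in $U$. Then each $\xi$ has entries in $\{0,\pm1\}$ and sum zero. It remains to choose the maps $\phi_b$ so that no such $\xi$ has two entries equal to $+1$.

Choose all values $\phi_b(w)$ independently and uniformly. Fix a candidate $\xi$ with sum zero and $\xi_{w_1}=\xi_{w_2}=1$, where $w_1\ne w_2$. Fix $b$, and condition on the values of $\phi_b$ away from $w_1,w_2$. The vector
$$\zeta=\sum_{w\ne w_1,w_2}\xi_we_{\phi_b(w)}$$
has coordinate sum $-2$. Check $b$ can be satisfied only if $\zeta+e_{\phi_b(w_1)}+e_{\phi_b(w_2)}$ is a difference of two unit vectors, possibly equal. For this, $\zeta$ must have at most three negative coordinates, and $\phi_b(w_1)$ or $\phi_b(w_2)$ must be one of them. This has probability at most $6/\ell\le\ell^{-1/2}$.

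A candidate $\xi$ is determined by the storage levels of two products, so there are at most $\ell^{2\sigma}$ candidates. The probability that some candidate passes all $5\sigma$ checks is at most $\ell^{2\sigma-5\sigma/2}<1$. Suitable maps therefore exist, and we use them for every original attribute. ∎

## EC.6 Proofs of Theorem 1 and Corollary 1

Since $L-A+1\ge\max\{2,L/2\}\ge\sqrt L$, Proposition 1 gives part (a). It also gives the term $\Omega(\log L)$ in (b) and (c).

*Upper bounds.* We have $B\le2\ell^A$ and $s\le L$, so Proposition 2 gives
$$\log K_{\rm ch}(s)\le\frac At\log\binom{t+\ell-1}{t}+O(\log L).$$
If $s\le\ell$, the binomial coefficient is at most $(2e\ell/t)^t\le(4e\ell/s)^t$. If $s\ge\ell$, it is at most $\binom{t+\ell}{\ell}\le(2es/\ell)^\ell$. Since $t\ge s/2$, these estimates give the upper bounds in (b) and (c).

*Lower bound in (c).* If $\ell<36$, Proposition 1 and $K_{\rm ch}(s)\ge2$ give $2\log K_{\rm ch}(s)\ge A/s\ge L/(36s)$.

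Let $\ell\ge36$, and put $k=\lfloor L/(720C_0s)\rfloor$. If $k=0$, then $L/s$ is bounded and there is nothing to prove. Otherwise, the hypothesis gives $L/s\le\min\{A,\sqrt L\}$, so $180k\le A$ and $k\le s$. Put $\sigma=\lfloor A/(180k)\rfloor\ge A/(360k)$. Then
$$\ell'=\sigma(\ell-1)\ge\frac{L}{720k}\ge C_0s\ge6k.$$
Apply Proposition 4 with $30k$ attributes of $\ell'$ levels. Since $180k\sigma\le A$, Proposition 5 transfers the obstruction to $A$ attributes of $\ell$ levels. Proposition 3 then yields
$$K_{\rm ch}(s)\ge(C_0/3)^{k/720}=2^{\Omega(L/s)}.$$

*Lower bound in (b).* If $A<30$, the term $\log L$ suffices. If $s>\ell/C_0$, then $\log(2\ell/s)$ is bounded. Part (c), which applies at length $\ell\ge\sqrt L$, gives $K_{\rm ch}(s)\ge K_{\rm ch}(\ell)\ge2^{\Omega(A)}$.

In the remaining case take $k=\lfloor A/30\rfloor$, so that $6k\le\ell$. Propositions 3, 4 and 5(i) give
$$K_{\rm ch}(s)\ge(\ell/3s)^{k/720}=(2\ell/s)^{\Omega(A)}.$$

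*Corollary 1.* The function $K_{\rm ch}$ is nonincreasing. Applying (c) at length $\max\{s,\ell,\lceil\sqrt L\rceil\}$ gives
$$\log K_{\rm ch}(s)\ge c_1\min\{L/s,\ A,\ \sqrt L\}$$
for an absolute constant $c_1>0$. If $K_{\rm ch}(s)\le L^b$, the minimum is at most $(b/c_1)\log L$. For $C_b>b/c_1$ and large $L$, both $A$ and $\sqrt L$ exceed this value, so $L/s\le C_b\log L$. Enlarging $C_b$ covers the finitely many remaining values of $L$. ∎
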